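# Induced Matchings and the Approximability of the Masked VPN Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the masked asymmetric Virtual Private Network (VPN) problem, a bipartite graph $H$ specifies which senders may communicate with which receivers. Let $\mu$ be the size of a largest induced matching of $H$. We give a randomized polynomial time $O(\log(\mu+1))$-approximation algorithm for this problem in undirected networks, with an arbitrary concave cost function common to all edges. The solution is a tree in the metric closure of the network.

For every mask $H$, this bound matches the worst-case gap between such trees and the optimum up to a constant factor, even for linear costs.

A dichotomy follows. Unless **NP** has randomized quasi-polynomial time algorithms, the concave problem has a constant factor approximation on a hereditary class of bipartite masks if and only if the class omits some matching.

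## 1 Introduction

In the asymmetric VPN problem [1,2], senders and receivers sit at the nodes of an undirected network. Each of them has a bound on its total traffic, and nothing else is known about the demands. One has to fix a path for every sender-receiver pair and buy enough capacity for every traffic matrix that respects the bounds.

Rothvoß and Sanità [3] proved that some tree solution costs at most twice the optimum, for any concave price of capacity. They derived a constant factor approximation from this. Their proof views the capacity of an edge as a vertex cover and reroutes all traffic through a random sender and a random receiver.

That argument needs every sender to be able to talk to every receiver. Suppose instead that a bipartite graph $H$, the *mask*, lists the permitted pairs. If $H$ is a matching, we obtain multicommodity buy-at-bulk, where trees lose a logarithmic factor and constant factor approximation is hard. This raises the question of which masks keep the two good properties of the complete one. We show that the answer depends on a single parameter of $H$.

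### 1.1 Related Work

For the complete mask, the ratio of [3] was improved in [4], which also gives 2.80 for linear costs. In the symmetric model trees are optimal, both for linear costs [5] and for concave costs [6]. For linear costs, constant factors are also known for non-communicating groups [7] and for tree demands [8].

Masks are a special case of the capped hose model of Fréchette et al. [9]. They compare hub-based and shortest path routing, and study experimentally which traffic models favor which. Bosman and Olver [10] identify exactly solvable cases, most notably when each terminal has two partners.

For arbitrary masks, the guarantees known to us come from tree embeddings [11,12] and are logarithmic in the number of nodes or terminals (see [9]). Andrews [13] proved polylogarithmic hardness for uniform buy-at-bulk. For non-uniform buy-at-bulk with $h$ pairs, an $O(\log h)$-approximation appeared recently [14]. Chekuri and Madan [15] used excluded induced matchings in the demand graph for a different problem, multicut.

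### 1.2 Our Contribution

Let $\mu$ be the induced matching number of $H$. We compute a tree in the metric closure of expected cost $O(\log(\mu+1))\cdot OPT$ (Theorem 1). Conversely, every mask has an instance with linear costs on which all such trees cost $\Omega(\log(\mu+1))\cdot OPT$ (Theorem 2). Together with [13], this classifies the hereditary classes of bipartite masks (Theorem 3).

The ratio does not depend on the size of the network or on the number of terminals. Here are some examples.

- If senders may only reach receivers of at least their own clearance level, then $\mu=1$, for any number of levels.
- If $H$ is a union of $q$ complete bipartite graphs, that is, $q$ overlapping VPNs with shared traffic bounds, then $\mu\le q$.
- If each sender is barred from at most $q$ receivers, then $\mu\le q+1$.

The two hubs of [3] dominate the complete mask. Our starting point is that every induced subgraph of $H$ without isolated vertices is dominated by $2\mu$ terminals. From these sets and a vertex cover LP, we define a *load* for each ball of the network. As a ball grows, each part of the LP solution is affected by only $O(\log(\mu+1))$ doublings of the load.

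Where the load grows, we use random partitions. Where it does not, we skip scales by following a short backbone. The main difficulty is to make the losses of the two steps add up instead of multiply.

We borrow several tools. The choice of scenarios follows Goel and Post [16]. The partitions combine the random order and telescoping of [17,12] with exponential radii [18,19]. The backbones use filtering [20].

## 2 Description of the Problem

**Masked Concave VPN.** We are given an undirected connected graph $G=(V,E)$ with costs $c:E\to\mathbb Q_+$, and an oracle for a concave non-decreasing function $f$ with $f(0)=0$. We are also given a bipartite graph $H$ whose vertices, the *terminals*, are split into senders and receivers. Each terminal $v$ has a positive integer bound $b_v$ and is placed at a node. Several terminals may share a node. We write $v\in A$ if the node of $v$ lies in $A$.

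The edges of $H$ are called *pairs*, and the valid traffic matrices are the fractional $b$-matchings of $H$. For a set $F$ of pairs, let $\nu(F)$ be the maximum size of a $b$-matching in $F$. By the weighted Kőnig theorem, this is the minimum $b$-weight of a vertex cover of $F$, integral or fractional. In particular, $\nu$ is monotone and subadditive.

A solution consists of a path $P_{uv}$ for each pair. It costs
$$\sum_{e\in E}c_e\,f\big(\nu(\{uv: e\in P_{uv}\})\big),$$
and $OPT$ denotes the minimum cost.

**Tree Solutions.** Let $d$ be the shortest path metric of $G$, with edges of cost zero contracted. A *tree* is a spanning tree $T$ of the complete graph on $V$ with lengths $d$. Let $A_e$ be one side of $T-e$, and let $\delta_H(A)$ be the set of pairs with exactly one endpoint in $A$. The cost of $T$ is
$$\sum_{e\in T}d_e\,f(\nu(\delta_H(A_e))).$$
Since $f$ is subadditive, replacing tree edges by shortest paths gives a solution in $G$ of at most this cost.

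**Uniform Buy-at-Bulk.** This is the special case in which $H$ is a matching.

**Steiner Tree.** We use the fact that a Steiner tree of cost at most twice the value of the undirected cut relaxation can be found in polynomial time [21].

## 3 Approximation Results

We work in the complete graph on $V$ and write $|y|=\sum_e d_ey_e$. We may assume that some pair has its endpoints at different nodes.

Each edge $e$ is regarded as a segment of length $d_e$. A *point* is a point of the resulting metric space, and $B(x,r)$ is a closed ball in it. All hidden constants are absolute.

### 3.1 Groups, Requests and Load

The parameter $\mu$ enters only through the following fact.

**Lemma 1.** *In any induced subgraph of $H$, one can find in polynomial time a set $D$ of at most $2\mu$ vertices such that every non-isolated vertex has a neighbor in $D$.*

*Proof.* Take an inclusion-minimal set of senders that dominates the non-isolated receivers. Each of them has a private neighbor, and the corresponding edges form an induced matching. Do the same with the roles exchanged. ∎

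Let $\bar M\ge\sum_vb_v$ be a power of two. The linear interpolation of $f$ at $0,1,2,4,\dots,\bar M$ has the form $\sum_Ma_M\min\{x,M\}$, where $a_M\ge0$ and $M$ ranges over the powers of two up to $\bar M$. On the integers in $[0,\bar M]$ it lies between $f/2$ and $f$.

Let $\mathrm{cost}_M(T)$ be the cost of $T$ for the function $\min\{x,M\}$. Let $LP(M)$ be the minimum of $M|y_0|+\sum_vb_v|y_v|$ over non-negative edge vectors satisfying
$$(y_0+y_u+y_v)(\delta(A))\ge1\qquad\text{for all }A\subseteq V,\ uv\in\delta_H(A).\tag{1}$$

Given a VPN solution, assign each edge of capacity at least $M$ to $y_0$, and each other edge to the terminals of its vertex cover. This shows $\sum_Ma_MLP(M)\le OPT$.

If $y_0(\delta(A))<1$, the numbers $y_v(\delta(A))/(1-y_0(\delta(A)))$ form a fractional cover of $\delta_H(A)$. Hence $Y=My_0+\sum_vb_vy_v$ satisfies, in all cases,
$$\min\{M,\nu(\delta_H(A))\}\le Y(\delta(A)).\tag{2}$$

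The value $LP(M)$ is non-decreasing, and $\zeta(M)=LP(M)/M$ is non-increasing. We select some values of $M$, starting with $\bar M$. After $M''$, we select the largest power of two $M'$ such that $LP(M')\le LP(M'')/2$ and either $\zeta(M')\ge2\zeta(M'')$ or $M'=1$. We stop if there is none.

The selected values $M_1<M_2<\cdots$ are the *scenarios*. Write $LP_k$, $\zeta_k$, $y^k$ and $Y^k$ for their values and optimal solutions. Put
$$z_v^k=\max_{k'\le k}|y_v^{k'}|,\qquad\text{so that}\qquad\sum_vb_vz_v^k\le2LP_k.$$
Let $H^k$ consist of the pairs $uv$ with $z_u^k,z_v^k\le4\zeta_{k-1}$, where $\zeta_0=\infty$. We omit the superscript of $y$ and $z$ when the scenario is clear.

**Lemma 2.** *One can compute $\alpha_k\ge0$ with $\sum_k\alpha_kLP_k\le8\sum_Ma_MLP(M)$ such that every tree $T$ satisfies*
$$\sum_Ma_M\mathrm{cost}_M(T)\le\sum_{e\in T}d_e\Phi(A_e),\qquad\text{where }\ \Phi(A)=\sum_k\alpha_k\min\{M_k,\nu(\delta_H(A)\cap H^k)\}.$$

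*Proof.* Let $\rho(M)=\mathrm{cost}_M(T)/LP(M)$. Consider $M'<M\le M''$, where $M'$ and $M''$ are consecutive scenarios.

If $LP(2M')>LP(M'')/2$, then $\rho(M)\le2\rho(M'')$. Otherwise the maximality of $M'$ gives $\zeta(M')\le2\zeta(2M')<4\zeta(M'')\le 4\zeta(M)$. Since $\mathrm{cost}_M\le(M/M')\mathrm{cost}_{M'}$, we then have $\rho(M)\le4\rho(M')$. Also $\rho(M)\le2\rho(M_1)$ for $M\le M_1$. So for each $M$ there is a $k$, independent of $T$, with $\rho(M)\le4\rho(M_k)$.

For $k\ge2$, the pairs outside $H^k$ have a cover of weight at most $2LP_k/(4\zeta_{k-1})=\theta M_{k-1}$, where $\theta=LP_k/(2LP_{k-1})\ge1$. They therefore add at most $\theta\,\mathrm{cost}_{M_{k-1}}(T)$ to $\mathrm{cost}_{M_k}(T)$. Thus
$$\rho(M_k)\le\frac1{LP_k}\sum_{e\in T}d_e\min\{M_k,\nu(\delta_H(A_e)\cap H^k)\}+\frac{\rho(M_{k-1})}2,$$
where the last term is absent for $k=1$. Unrolling the recursion gives the claim. ∎

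Let $D(k,t)$ be the set given by Lemma 1 for the subgraph induced by $\{v:z_v^k\le t\}$. There are only polynomially many such subgraphs. Let $\gamma$ be the maximum of all $|D(k,t)|$ and a sufficiently large constant. Put
$$L=\ln\gamma=O(\log(\mu+1)),\qquad\Gamma=\gamma^{10}.$$

**Groups.** The *size* of a pair $uv\in H^k$ is the least number $2^j$, $j\in\mathbb Z$, that is at least $\max\{z_u,z_v,\zeta_k\}$. The pairs of $H^k$ of one size $t$, if there are any, form a *group* $g$ with $t_g=t$.

We have $\zeta_k\le t_g\le8\zeta_{k-1}$, and $\zeta_k\le\zeta_{k-1}/2$ for $k\ge3$. Hence there are $O(1)$ groups of each size. For each group we define a set $C_g$ and a number $M_g$.

- If $t<2\zeta_k$, let $C_g=\{v:t/\gamma<z_v\le t\}$ and $M_g=M_k$.
- Otherwise let $C_g=\{v:t/2<z_v\le t\}$ and $M_g=b(C_g)$. In this case $C_g$ covers $g$.

The groups with sizes in $[\gamma^n,\gamma^{n+1})$, $n\in\mathbb Z$, form a *band* $\mathcal B$ with *base* $\gamma^n$. Let $\mathrm{val}(g)=\alpha_kM_gt_g$ and $\mathrm{val}(\mathcal B)=\sum_{g\in\mathcal B}\mathrm{val}(g)$. Then
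$$\sum_{\mathcal B}\mathrm{val}(\mathcal B)\le6\sum_k\alpha_kLP_k.$$

Put $m_g=\mathrm{val}(g)/\mathrm{val}(\mathcal B)+1/\gamma$, reading $0/0$ as $0$. A band has $O(L)$ groups, so its $m_g$ sum to $O(1)$. Using $[\cdot]$ for indicators, define
$$\beta_g(v)=\frac{m_g}{t_g}\Big(\frac{b_v}{M_g}[v\in C_g]+\frac1\gamma[v\in D(k,t_g)]+[v\in D(k,t_g/\gamma)]\Big),$$
$$Y_g=\frac{m_g}{t_g}y_0+\sum_v\beta_g(v)y_v.$$
Then $\beta_g(V)=O(\gamma m_g/t_g)$ and $|Y_g|=O(m_g)$.

Let $\sigma_g$ be the measure on points that has density $Y_g(e)$ along each edge $e$, and a point mass $\beta_g(v)t_g/\gamma$ at each terminal $v$. Its total mass is $O(m_g)$. Consequently, *the groups in any range of sizes of ratio $\gamma^{O(1)}$ have total mass $O(1)$.*

**Requests and load.** A *request* $(u,g)$ consists of a group $g$ and an endpoint $u$ of one of its pairs. Its *size* is $t_g$, and its *thickness* is $z_u$ in the scenario of $g$. For a set $U$ of requests, let
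$$\psi_g(U)=\min\Big\{\frac{m_g}{t_g},\ \beta_g\big(\{v:uv\in H\text{ for some }(u,g)\in U\}\big)\Big\}.$$
Let $\psi_{\mathcal B}=\sum_{g\in\mathcal B}\psi_g$ and $\psi=\sum_g\psi_g$. These functions are monotone and subadditive. The *load* at a point $x$ is
$$p(x,r)=\psi(U(x,r)),\qquad U(x,r)=\{(u,g):d(x,u)+z_u\le r\}.$$
We will often use $p(x,r)\le p(x',r+d(x,x'))$.

**Lemma 3.**

*(a) For each $k$, let $F_k\subseteq H^k$ and let $Z_k$ be a set of terminals. For a group $g$ of scenario $k$, let $F_g$ be the pairs of $F_k\cap g$ that avoid $Z_k$. Define the residual $\pi_g=\frac{m_g}{M_gt_g}\min\{M_g,\nu(F_g)\}$. Then*
$$\sum_k\alpha_k\min\{M_k,\nu(F_k)\}\le\sum_k\alpha_kb(Z_k)+\sum_{\mathcal B}\mathrm{val}(\mathcal B)\sum_{g\in\mathcal B}\pi_g.$$
*If every pair of $F_g$ has an endpoint $u$ with $(u,g)\in U$ and $z_u\le t_g/\gamma$, then $\pi_g\le\psi_g(U)$.*

*(b) If $U$ contains a request of $g$, then $\psi_g(U)\ge1/(\gamma^2t_g)$. If $\psi(U)=P>0$, then at least $P/2$ is contributed by the set $\mathcal G(P)$ of groups with $\gamma^{-2}\le t_gP\le\gamma$.*

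*(c) If $u\in A$ and $y_u(\delta(A))\le1/2$ for all $(u,g)\in U$, then $\psi_g(U)\le2Y_g(\delta(A))+\beta_g(A)$.*

*(d) If $P=p(a,r)>0$ and all requests in $U(a,r)$ have size at least $\gamma h$, then $\sum_{g\in\mathcal G(P)}\sigma_g(B(a,r+h))\ge hP/2$.*

*Proof.* (a) The inequality follows from subadditivity and $\alpha_k\le\mathrm{val}(\mathcal B)m_g/(M_gt_g)$. For the second statement, consider a pair $uv$ with $z_u\le t_g/\gamma$. Either $v\in C_g$ or $z_v\le t_g/\gamma$. If the latter ever happens, then $u$ has a neighbor in $D(k,t_g/\gamma)$, and $\psi_g(U)=m_g/t_g$. Otherwise the neighbors in $C_g$ cover $F_g$.

(b) The terminal of a request has a neighbor in $D(k,t_g)$, and $m_g\ge1/\gamma$. So groups with $t_gP<\gamma^{-2}$ do not occur in $U$. Groups with $t_gP>\gamma$ contribute at most $\sum 2/t_g=O(P/\gamma)$.

For (c) and (d), choose weights $\beta'(v)\le\beta_g(v)$ of total $\psi_g(U)$, such that each $v$ of positive weight has a neighbor $u(v)$ with $(u(v),g)\in U$. Then
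$$\sum_v\beta'(v)(y_0+y_v)\le Y_g.\tag{3}$$
In (c), constraint (1) shows that $v\in A$ or $(y_0+y_v)(\delta(A))\ge1/2$.

In (d), a terminal $v\in B(a,r+h)$ contributes a point mass of at least $\beta'(v)h$. For any other $v$, integrate (1) over the balls around $a$ with radii between $d(a,u(v))$ and $r+h$. This shows that $y_0+y_v$ has length at least $r+h-d(a,u(v))-z_{u(v)}\ge h$ inside $B(a,r+h)$. Now apply (3) and (b). ∎

In particular, a band with base $t$ has $\psi_{\mathcal B}(U)=O(1/t)$, and any non-zero value is at least $1/(\gamma^3t)$.

**Lemma 4.** *For each integer $j$, one can compute a backbone $W_j$, consisting of $O(\gamma^3)$ walks of total length $O(2^j)$, with the following property. Every node $a$ with $2^{-j}\le p(a,r)<2^{1-j}$ is within distance $8r$ of a node of $W_j$.*

*Proof.* Let $Y=2^{j+1}\sum_gY_g$ and $\eta=2^{j+1}\sum_g\beta_g$, summing over the sizes in $[2^{j-1}/\gamma^2,\gamma2^j]$. Then $|Y|=O(2^j)$ and $\eta(V)=O(\gamma^3)$.

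For each node $a$ in question, take the least possible $r$. By Lemma 3(b), we can choose weights $\beta'$ as in (3), over these groups, of total $2^{-j-1}$. Let $y^a$ be the $\beta'$-weighted average of the vectors obtained by adding the edge from $a$ to $u(v)$ to $y_{u(v)}$. Then $|y^a|\le r$, and (1) and (3) give
$$(Y+y^a)(\delta(A))+\eta(A)\ge1\qquad\text{whenever }a\in A.$$

Select nodes greedily, by increasing $r$, so that the balls $B(a,4r)$ are disjoint. Every $a$ is then within $8r$ of a selected node. The $O(\gamma^3)$ selected nodes with $\eta(B(a,4r))\ge1/2$ become trivial walks. For each other selected node, integrating over radii shows that $Y$ has length at least $2r-r=r$ in its ball. So these nodes satisfy $\sum_a|y^a|\le|Y|$.

Add a root, joined to all nodes by edges of length $2^j/\gamma^3$ with capacities $\eta$. Together with $Y+\sum_ay^a$, this is a fractional Steiner tree of cost $O(2^j)$ for the root and these nodes. Round it and delete the root, which leaves $O(\gamma^3)$ components. Take a tour around each of them. ∎

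### 3.2 Random Partitions

Fix $C=200$ and $K=10^7$. We use scales $s_i=K^is_0$, where $s_2$ is smaller than every distance between distinct nodes. The rounds are $i=1,\dots,I$. Within round $i$ we write $s=s_i$.

**Lemma 5.** *Let $m$ be weights on a finite pseudometric space, and let $r,\kappa>0$. Choose $\xi\in[2,3]$ uniformly. Draw independent balls $B(v,(\xi+\min\{\eta,1\})r)$, with $v$ chosen proportionally to $m$ and $\eta$ exponential of rate $\kappa$. Label each element with the first ball that contains it.*

*Suppose that $m(B(a,r))>0$ and $\lambda=\ln\frac{m(B(a,5r))}{m(B(a,r))}\le\kappa$. For $\varepsilon\le1$, the number $N$ of labels on $B(a,\varepsilon r)$ satisfies*
$$\Pr[N>1]\le2\varepsilon\lambda,\qquad E[N]\le1+4\varepsilon\lambda e^{2\kappa\varepsilon}.$$

*Proof.* Let $\chi(u)=\Pr[\min\{\eta,1\}\ge u]$ and $F(x)=\sum_vm(v)\chi(d(a,v)/r-x)$. Put $\Delta=\ln F(\xi+\varepsilon)-\ln F(\xi-\varepsilon)$.

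Given $\xi$, a ball that meets $B(a,\varepsilon r)$ contains it with probability at least $e^{-\Delta}$. Hence $\Pr[N>1\mid\xi]\le\Delta$ and $E[N\mid\xi]\le e^\Delta\le1+\Delta e^\Delta$.

Since $F$ is non-decreasing, integration gives $E[\Delta]\le2\varepsilon\ln(F(4)/F(1))\le2\varepsilon\lambda$. Finally, $\chi(u-2\varepsilon)\le e^{2\kappa\varepsilon}(\chi(u)+e^{-\kappa})$, and $e^{-\kappa}m(B(a,5r))\le m(B(a,r))\le F(\xi-\varepsilon)$. Thus $e^\Delta\le2e^{2\kappa\varepsilon}$. ∎

Let $X_i$ be the set of nodes holding a request of thickness at most $3Cs$ and size at most $\Gamma s$. These sets grow with $i$. Let $X_i'\subseteq X_i$ be a maximal subset with pairwise distances above $10Cs$.

**Lemma 6.** $|X_i'|\le\gamma^{O(1)}$.

*Proof.* Consider first the requests of size at most $s$, and let $k$ be the first scenario that has one. Then $\zeta_k\le s$. Since $z^k$ is non-decreasing in $k$, the terminals of all these requests are non-isolated in the subgraph induced by $\{v:z_v^k\le s\}$. By (1), they are within $3s$ of $D(k,s)$. They account for at most $\gamma$ nodes of $X_i'$.

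For every other $u\in X_i'$, the proof of Lemma 3(d) gives $\sigma_g(B(u,4Cs))\ge(s/\gamma)/(\gamma^2\Gamma s)$ for some group with $s<t_g\le\Gamma s$. These balls are disjoint, and these groups have total mass $O(1)$. ∎

Choose $n_0=O(L)$ with $K^{n_0-1}\ge2\max_i|X_i'|$, and divide the rounds into *epochs* of $n_0$ consecutive rounds. Choose $\kappa=O(L)$ with $e^\kappa\ge\max\{\Gamma,n_0\max_i|X_i'|\}$.

In round $i$, we classify the nodes deterministically.

- A node $a$ is *light* if $p(a,Cs)\ge\Gamma p(a,s)$.
- Scan the other nodes by decreasing $p(\cdot,s)$, and keep those at distance more than $4s$ from all nodes kept before. Give a kept node $v$ the weight $m_i(v)=p(v,s)$. Every non-light node $a$ then has $m_i(B(a,4s))\ge p(a,s)>0$.
- A node $a$ is *dense* if $2m_i(B(a,20s))\ge p(a,Cs)>0$.
- A node is *regular* if it is neither light nor dense. In this case
$$2\le\frac{2m_i(B(a,20s))}{m_i(B(a,4s))}<\frac{p(a,Cs)}{p(a,s)}<\Gamma.\tag{4}$$

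Next we label the nodes at random, independently in each round. Choose $\theta\in[1,2]$ uniformly.

1. Nodes within $100C\theta s$ of $X_i$ are *top*. They are labeled by Lemma 5 with $r=400Cs$ and unit weights on the union of the sets $X'_{i'}$ of the current epoch. Here we use the pseudometric in which each ball $B(v,s_{i-n_0+1})$, $v\in X'_{i-n_0}$, is contracted (nothing is contracted if $i\le n_0$). This decreases distances by at most $s$.
2. Other nodes are *idle* if they are within $\theta s/4$ of a light node or within $30\theta s$ of a dense node. All idle nodes get one common label.
3. The remaining nodes are *ordinary*. They are regular, and they are labeled by Lemma 5 with $r=4s$ and weights $m_i$.

Two nodes are in the same *class* of round $i$ if their labels agree in all rounds $i'\ge i$. Ordinary classes have diameter at most $32s$, and top classes at most $(3200C+1)s$. A top node is top in all later rounds.

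For a point $x$, let $i^*(x)$ be the first round with $d(x,X_i)\le300Cs_i$. If a top node lies within $s_i$ of $x$, then $i\ge i^*(x)$. If $i>i^*(x)$, then every node within $99Cs_i$ of $x$ is within $100Cs_i$ of $X_i$, and hence is top.

We take $I$ so large that all nodes are top and lie in one contracted ball. Polynomially many rounds suffice.

Let $n_i(x,h)$ be the number of classes of round $i$ that meet $B(x,h)$. For a parameter $\Gamma'=\gamma^{O(1)}$, fixed in Lemma 10, define the *window*
$$I_t(x)=\{i\le i^*(x):\ p(x,s_{i+1})\ge1/(\gamma^3t),\ \ p(x,s_i)\le\Gamma'/t\}.$$

**Lemma 7.** *Let $x$ be a point and $t>0$.*

*(a) There are numbers $\Lambda_i$, independent of $h$, with $\sum_{i\in I_t(x)}\Lambda_i=O(L)$, such that $s_i\Pr[n_i(x,h)>1]\le\Lambda_ih$ for all $i\in I_t(x)$ and $h\le s_i/2$.*

*(b) For each $h$, the sum of $s_i\Pr[n_i(x,h)>1]$ over all rounds with $i\in I_t(x)$ or $i\ge i^*(x)$ is $O(Lh)$. The sum of $s_iE[(n_i(x,h)-1)^+]$ over all $i\ge i^*(x)$ with $s_i\ge Lh$ is also $O(Lh)$.*

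*(c) If $a$ is regular in round $i$, then the expected number of ordinary classes of that round meeting $B(a,4s_i)$ is $\gamma^{O(1)}$, independently of $\Gamma'$.*

*Proof.* Write $i^*=i^*(x)$. Let $i_0$ be the first round with $i_0\ge i^*$ and $h\le s_{i_0}/2$. Define $\lambda_i=\lambda_i'+\lambda_i''$ as follows.

For $i\le i^*$, let $\lambda_i'=\min\{\ln\Gamma,\ln(p(x,s_{i+1})/p(x,s_{i-1}))\}$, where a zero denominator gives $\ln\Gamma$. For $i_0\le i<i_0+n_0$, let
$$\lambda_i''=1+\ln\frac{m(B(x,2001Cs_i))}{m(B(x,310Cs_i))},$$
where $m$ denotes the top weights of the epoch. All other values of $\lambda'$ and $\lambda''$ are zero. The logarithms in $\lambda''$ telescope within each of at most two epochs, so $\sum_i\lambda_i''=O(L)$.

For $h\le s_i/2$, let $N_i$ be the number of labels of round $i$ on $B(x,h)$. We claim that
$$\Pr[N_i>1]=O(\lambda_ih/s_i),\qquad E[N_i]\le1+O(\lambda_ih/s_i)\,e^{O(Lh/s_i)}.\tag{5}$$

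Ordinary labels occur only if $i\le i^*$ and the ball contains a regular node. By (4), $\lambda_i'$ is then at least $\ln2$, and it bounds the parameter $\lambda$ of Lemma 5 at that node.

Top labels occur only if $i\ge i_0$. If $i<i_0+n_0$, the parameter of Lemma 5 is at most $\lambda_i''$. In later rounds, the ball is entirely top and lies in a contracted ball.

Finally, each threshold that depends on $\theta$ splits the ball with probability $O(h/s_i)$. Such a split matters only when $\lambda_i\ge\ln2$. Splits add at most two to the total excess of the two labelings over one label each. This proves (5).

It follows that $s_i\Pr[n_i(x,h)>1]\le\Lambda_ih$ with $\Lambda_i=O(\sum_{i'\ge i}K^{i-i'}\lambda_{i'})$. In (a) we have $i_0=i^*$, so $\Lambda_i$ does not depend on $h$.

The window is an interval. Apart from its first two rounds and its last round, the $\lambda_i'$ in it telescope to at most $2\ln(\gamma^3\Gamma')$. Every single $\lambda_i'$ is $O(L)$. This gives (a). It also gives the first part of (b), because $\sum_{i\ge i^*}\lambda_i=O(L)$ and the rounds with $s_i<2h$ contribute $O(h)$.

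By independence, $E[n_i]\le\prod_{i'\ge i}E[N_{i'}]$. For $s_i\ge Lh$, this product is $1+O(\Lambda_ih/s_i)$, which completes (b).

For (c), apply Lemma 5 with $\varepsilon=1$ in round $i$, and (5) in all later rounds. The product is at most $\exp(O(L)\sum_{n\ge0}K^{-n})=\gamma^{O(1)}$. ∎

### 3.3 The Algorithm

The definitions that precede Algorithm 1 do not depend on the random labels.

**Boarding.** Parametrize each walk of $W_j$ by length. Its *intervals of order $i$* are the sets $[ns_{i+1}/8,(n+1)s_{i+1}/8)$ for integers $n\ge0$. Such an interval is *quiet* if $s_i\le2^j/\Gamma^2$ and every node $v$ on it has $p(v,s_{i+2})<2^{1-j}$.

In round $i$, consider a node $c$ with $2^{-j}\le p(c,3Cs)<2^{1-j}$. By Lemma 4, we can fix a *position* for $c$ on $W_j$, at a node within distance $24Cs$ of $c$. We call $c$ a *boarding node* if the interval of order $i$ containing this position is quiet.

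A node $c$ is *stranded* if it is not a boarding node and $d(c,X_i)>100Cs$. For stranded $c$, all requests in $U(c,3Cs)$ have size above $\Gamma s$. This justifies all uses of Lemma 3(d) below.

**Seeds.** In each round we select two sets of nodes.

- Among the dense nodes within $60s$ of a stranded node, the *dense seeds* form a maximal set with pairwise distances above $50s$.
- Scan the light nodes within $s/2$ of a stranded node by decreasing $p(\cdot,s)$. Those at distance more than $4Cs$ from all nodes chosen before become *light seeds*.

The algorithm maintains *clusters*. These are rooted trees, and their roots are called *centers*. To *merge* clusters, we pick one of their centers and join the other centers to it.

---

**Algorithm 1** Masked VPN algorithm

Start with singleton clusters, formed in round 0. In round $i=1,\dots,I$, process the clusters formed in round $i-1$ as follows.

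1. A cluster whose center is a boarding node and is not top *boards* the quiet interval of largest order that contains its position.
2. Among the other clusters, merge those whose centers lie in the same top or ordinary class. This forms a *class cluster*, called top or ordinary accordingly.
3. All remaining centers are idle and stranded. If a center is within $60s$ of a dense node, assign it to a dense seed within $110s$. Otherwise take a light node $a'$ within $s/2$ of the center, and assign the center to a light seed $a$ with $d(a,a')\le4Cs$ and $p(a,s)\ge p(a',s)$. Merge the clusters assigned to each seed into a *dense* or *light cluster*.
4. For each interval of order $i$ that has been boarded, scan its clusters in order of boarding. If a cluster boarded in round $i'$ and its position is within $s_{i'}$, along the walk, of the position of an earlier *station*, join its center to that station. Otherwise make its center a station. Join the stations by a path in the order of their positions, rooted at the first one. This forms a *ride cluster*.

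Return the cluster formed in round $I$.

---

For a cluster $A$ formed in round $i$, put $s(A)=s_i$. Let $U(A)$ be the set of requests in $A$ of thickness at most $s_i/4$. Put $\Phi^*(A)=\Phi(A)$ for class clusters, and $\Phi^*(A)=\max_{A'\subseteq A}\Phi(A')$ for the others.

**Lemma 8.** *Let $A$ be formed in round $i\ge1$.*

*(a) All of $A$ is within $s_{i+1}/4$ of its center. A dense cluster lies within $111s_i$ of its seed, and a light cluster within $5Cs_i$.*

*(b) If $A$ is a ride cluster, none of its nodes is top in any round up to $i+1$, and its center is idle in round $i+1$.*

*(c) If $A$ is not a top cluster, all requests in $U(A)$ have size above $\Gamma s_i$.*

*(d) The output is a tree $T$ with $\sum_{e\in T}d_e\Phi(A_e)=O(\sum_As(A)\Phi^*(A))$, where the sum is over the clusters formed in rounds $i\ge1$.*

*Proof.* (a) This follows by induction from the diameters of the classes, the distances in Step 3, the interval length $s_{i+1}/8$, and the choice of $K$.

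(b) Let the interval belong to $W_j$, and let $v$ be a node on it. Suppose a node of $A$ is within $200Cs_{i+1}$ of $X_{i+1}$. Then $p(v,s_{i+2})\ge1/(\gamma^2\Gamma s_{i+1})\ge2^{1-j}$, which contradicts quietness.

The center $c$ satisfies $2^{-j}\le p(c,s_{i+1})\le p(c,Cs_{i+1})<2^{1-j}$. Hence it is not light in round $i+1$, and therefore it is dense.

(c) Otherwise the request lies in $X_i$. For a ride cluster, this contradicts (b). In the other cases, the request is within $s_i/4$ of a merged center, and that center would be top.

(d) By (b) and the choice of $I$, round $I$ forms a single cluster containing all nodes.

Consider an edge added in a merge, or an edge joining a center to a station. Below it lies a single cluster $A$, and its length is $O(s(A))$. By the choice of $s_0$, this cluster is not from round 0.

Two stations that boarded in rounds $i',i''$ have positions more than $\max\{s_{i'},s_{i''}\}$ apart. So the boarding scales of the stations of a ride cluster $A$ sum to $O(s(A))$. Its path therefore has length $O(s(A))$, and below each path edge lies a subset of $A$. ∎

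By Lemma 8(b), a ride cluster never takes part in Step 2. Undoing Step 2 recursively therefore splits a class cluster into singletons of round 0, dense clusters and light clusters. We call these its *atoms*. A cluster of one of these three kinds is its own atom.

Classes only become coarser from round to round. Hence the centers of all atoms of a class cluster lie in its class.

### 3.4 Counting Clusters

A point $x$ is *$(P,n)$-busy* in round $i$ if some stranded node $c$ within $3Cs_i$ of $x$ satisfies
$$p(x,2^{-n}s_i)\le P\le p(c,3Cs_i).$$

**Lemma 9.** *Fix $x$, $n\ge0$ and $0<P_1\le P_2$. The number of rounds in which $x$ is $(P,n)$-busy for some $P\in[P_1,P_2]$ is $O\big(L+(n+1)(1+\log(P_2/P_1))\big)$.*

*Proof.* Let $2^{-j}\le p(c,3Cs_i)<2^{1-j}$. There are two possible reasons why $c$ is not a boarding node.

First, suppose $s_i>2^j/\Gamma^2$. By Lemma 3(b), $U(c,3Cs_i)$ contains a request of size at most $\gamma\Gamma^2s_i$. Thus $i^*(x)\le i+O(L)$. Since $c$ is stranded, also $i\le i^*(x)$. This leaves $O(L)$ rounds.

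Otherwise some node $v$ on the interval has $p(v,s_{i+2})\ge2^{1-j}>P$. The least power of two $\hat P>P$ then satisfies $p(x,2^{-n}s_i)<\hat P\le p(x,s_{i+3})$. By monotonicity, each $\hat P$ does so in at most $n+3$ rounds. ∎

For a seed $a$, let $s(a)$ be the scale of its round. For a dense seed, put $D_a=B(a,22s(a))$. These balls are disjoint within a round.

An ordinary cluster $A$ with center $c$ is *crowded* for a band with base $t$ if $p(c,40s(A))>\Gamma'/t$.

**Lemma 10.** *For a suitable $\Gamma'=\gamma^{O(1)}$, the following holds for each band $\mathcal B$ with base $t$.*

*(a) A light cluster $A$ with seed $a$ has $\psi_{\mathcal B}(U(A))=0$ unless $p(a,Cs(a))\ge\gamma^7/t$. The scales of the light seeds with the latter property sum to $O(t)$.*

*(b) There are deterministic numbers $\omega(a)$ and a deterministic measure $\sigma^*$ of mass $O(1)$ with the following properties. A dense cluster $A$ with seed $a$ has $\psi_{\mathcal B}(U(A))\le\omega(a)$. Moreover, $s(a)\omega(a)=O(\sigma^*(D_a))$ and $\sum_as(a)\omega(a)=O(L)$.*

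*(c) The scales of the crowded clusters have expected sum at most $t$.*

*Proof.* (a) A request of $\mathcal B$ in $U(A)$ lies in $U(a',s)$ for one of the light nodes $a'$ used in Step 3. Hence $p(a,Cs)\ge\Gamma p(a,s)\ge\Gamma p(a',s)\ge\gamma^7/t$.

For such a seed, put $r_n=(2-2^{-n})Cs$. Take the least $n\ge0$ with $p(a,r_{n+1})\le4p(a,r_n)$. Then $P=p(a,r_n)\ge4^n\gamma^7/t$.

Let $h=(r_{n+1}-r_n)/2\ge2^{-n}s$. By Lemma 3(d), the groups in $\mathcal G(P)$ have mass at least $hP/2$ in $B(a,r_n+h)$. These balls are disjoint within a round, and all their points are $(P',n)$-busy for $P'=p(a,r_{n+1})\in[P,4P]$.

Fix $n$ and a dyadic range for $P$. The groups involved have mass $O(1)$, and by Lemma 9 each point is used in $O(L+n)$ rounds. So the scales of these seeds sum to $O(2^n(L+n)/P)$. Summing over the ranges and over $n$ gives $O(Lt/\gamma^7)=O(t)$.

(b) Let $Q=p(a,180s)$. Put $\omega(a)=0$ if $Q<1/(\gamma^3t)$, and otherwise $\omega(a)=\min\{Q,\sum_{g\in\mathcal B}m_g/t_g\}$. This bounds $\psi_{\mathcal B}(U(A))$.

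Each kept node $v\in B(a,20s)$ is non-light, so $Q/\Gamma<p(v,s)\le Q$. Apply Lemma 3(d) to the disjoint balls $B(v,2s)$. Since $a$ is dense, we obtain
$$sQ\le2s\,m_i(B(a,20s))\le4\sum_{g:\ \gamma^{-2}\le t_gQ\le\gamma\Gamma}\sigma_g(D_a).$$

If $\omega(a)>0$, then every group in this sum has $t_g\le\gamma^4\Gamma t$ and $\omega(a)/Q=O(\min\{1,\gamma^2t_g/t\})$. So we may take
$$\sigma^*=\sum_{g:\ t_g\le\gamma^4\Gamma t}\min\{1,\gamma^2t_g/t\}\,\sigma_g,$$
which has mass $O(1)$.

The points of $D_a$ are $(Q,0)$-busy. A fixed group is used only for values of $Q$ in a range of ratio $\gamma^3\Gamma$. By Lemma 9, its mass at a fixed point is used in $O(L)$ rounds. Thus $\sum_as(a)\omega(a)=O(L)$.

(c) In each round, choose a maximal set of regular stranded nodes with pairwise distances above $4s$. The center of a crowded cluster is within $4s$ of a chosen node $a$, and then $P=p(a,Cs)>\Gamma'/t$.

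The points of $B(a,2s)$ are $(P,0)$-busy. The groups in $\mathcal G(p(a,s))$ have mass at least $sP/(2\Gamma)$ in this ball. As in (a), the scales of the chosen nodes with $P$ in one dyadic range sum to $O(L\Gamma/P)$. Over all ranges above $\Gamma'/t$, the sum is $O(L\Gamma t/\Gamma')$.

By Lemma 7(c), each chosen node accounts for $\gamma^{O(1)}$ clusters in expectation. It remains to choose $\Gamma'$ large enough. ∎

### 3.5 The Cost of the Tree

**Lemma 11.** $E\big[\sum_As(A)\Phi^*(A)\big]=O(L)\sum_k\alpha_kLP_k$.

*Proof.* For a class cluster $A$, denote its class by $\hat A$. We apply Lemma 3(a) to each cluster, with the following sets of pairs.

- For a dense, light or ride cluster, $F_k$ consists of all pairs of $H^k$ with an endpoint in $A$.
- For an ordinary cluster, $F_k=\delta_H(A)\cap H^k$.
- For a top cluster, $F_k=(\delta_H(A)\cap H^k)\setminus\delta_H(\hat A)$.

By (2), the pairs omitted for a top cluster cost at most $\sum_k\alpha_kY^k(\delta(\hat A))$. If an edge $vw$ leaves a top class at $v$ in round $i$, then $i\ge i^*(v)$ and $n_i(v,d(v,w))>1$. So by Lemma 7(b), the omitted pairs contribute $O(L)\sum_k\alpha_k|Y^k|=O(L)\sum_k\alpha_kLP_k$ in expectation.

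We also need the following observation, which is immediate from the definitions.

(W) *Let $A$ be an ordinary cluster formed in round $i$. Suppose that $A$ is not crowded for a band with base $t$, and that $U(A)$ contains a request of this band. Then $i\in I_t(x)$ for every point $x$ within $39s_i$ of the center of $A$.*

We now define the sets $Z_k$. Call a terminal $u$ *relevant* for a class cluster $A$ in scenario $k$ if one of the following holds.

- The cluster $A$ is top and $u\in A\cup\hat A$.
- The cluster $A$ is ordinary, and $(u,g)\in U(A)$ for some group $g$ of scenario $k$ for whose band $A$ is not crowded.

We put $u$ into $Z_k$ in each of the following cases:

- (Z1) $u\in A$ and $z_u>s(A)/4$;
- (Z2) $u$ is relevant and $B(u,Kz_u)$ meets more than one class of the round;
- (Z3) $u$ is relevant, $u\in\hat A$, and $y_u(\delta(\hat A))>1/2$.

Recall that $\sum_vb_vz_v^k\le2LP_k$ and $\sum_{\mathcal B}\mathrm{val}(\mathcal B)\le6\sum_k\alpha_kLP_k$. The lemma therefore follows from the next two claims.

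*Claim 1. For fixed $k$ and $u$, the scales of the clusters with $u\in Z_k$ have expected sum $O(Lz_u)$.*

*Proof.* The terminal $u$ belongs to $Z_k$ for at most two clusters per round. Case (Z1) contributes a geometric sum, which is $O(z_u)$.

Let $t$ be the least base of a band containing a request of $u$ in scenario $k$. If there is none, $u$ is relevant only for top clusters. A cluster that is not crowded for some base is not crowded for any smaller base. So whenever $u$ is relevant in round $i$, each $x\in\hat A\cup\{u\}$ satisfies $i\in I_t(x)$ by (W), or else $i\ge i^*(x)$.

Lemma 7(b) now bounds the contribution of (Z2) by $O(Lz_u)$. The indicator of (Z3) is at most $2y_u(\delta(\hat A))$. Applying Lemma 7(b) to each edge bounds its contribution by $O(L|y_u|)$. ∎

*Claim 2. For each band $\mathcal B$, we have $E\big[\sum_As(A)\sum_{g\in\mathcal B}\pi_g\big]=O(L)$.*

*Proof.* Let $t$ be the base of $\mathcal B$.

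*Dense, light and ride clusters.* By (Z1), Lemma 8(c) and Lemma 3(a), we have $\pi_g\le\psi_g(U(A))$. By Lemma 10(a) and (b), the light and dense clusters contribute $O(L)$.

The boarded intervals of $W_j$ are disjoint. At most one per walk extends beyond the end of the walk, and it has length $O(2^j/\Gamma^2)$. So the scales of the ride clusters on $W_j$ sum to $O(2^j)$. Each of these clusters has $\psi(U(A))<2^{1-j}$. In total they contribute at most
$$\sum_{j:\ 2^j\le2\gamma^3t}O(2^j)\cdot\min\{2^{1-j},O(1/t)\}=O(L).$$

*Crowded clusters.* Here we use $\sum_{g\in\mathcal B}\pi_g=O(1/t)$. By Lemma 10(c), the expected contribution is $O(1)$.

*Other class clusters.* Let $A$ be formed in round $i$. Call an atom of a cluster of round $i-1$ *split* if it meets more than one class of round $i$. A split atom is dense or light.

If a relevant terminal $u$ lies in a split atom $q$ and $z_u>s(q)/4$, then $u$ is within $Kz_u$ of the center of $q$. Hence (Z2) applies whenever $u$ and that center are in different classes.

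First let $t_g\ge\gamma s_i$. Each pair of $F_g$ has an endpoint $u\in A$. By (Z1), $(u,g)\in U(A)$, so $u$ is relevant and $z_u\le t_g/\gamma$. If $u\in\hat A$, then $y_u(\delta(\hat A))\le1/2$ by (Z3). If $u\notin\hat A$, then its atom $q$ is split, and $(u,g)\in U(q)$ by (Z2). Lemma 3(a) and (c) give
$$\pi_g\le2Y_g(\delta(\hat A))+\beta_g(\hat A)+\sum_{q\text{ split atom of }A}\psi_g(U(q)).\tag{6}$$

We need (6) only if $U(A)$ contains a request of $g$, since otherwise $\pi_g=0$. By (W) and Lemma 7(b), the first term therefore contributes $O(L|Y_g|)=O(Lm_g)$ in expectation. The second term contributes at most $\beta_g(V)\sum_{s_i\le t_g/\gamma}s_i=O(m_g)$.

Now let $t_g<\gamma s_i$. If $A$ is ordinary, then $F_g$ is empty by (Z1) and Lemma 8(c). If $A$ is top, every pair of $F_g$ has an endpoint $u\in A\,\triangle\,\hat A$. We claim that $u$ lies in an atom $q$ that meets $\hat A$ and whose center is not in the class of $u$.

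This is clear for $u\in A\setminus\hat A$. If $u\in\hat A\setminus A$, then $u$ is top. By Lemma 8(b), it lies in a cluster of round $i-1$ that is not a ride cluster. The center of that cluster is outside $\hat A$, and so are the centers of its atoms.

By (Z2) we get $(u,g)\in U(q)$. Lemma 8(c) then gives $t_g>\Gamma s(q)$, and hence $s_i>\gamma^9s(q)$. Therefore
$$\pi_g\le\sum\big\{\psi_g(U(q)):\ q\text{ split},\ q\cap\hat A\ne\emptyset,\ s_i>\gamma^9s(q)\big\}.\tag{7}$$

It remains to bound the contribution of the split atoms in (6) and (7). Suppose that a split atom lies in $B(x,h)$. In round $i$, it occurs in (6) for at most one cluster. It occurs in (7) for at most $n_i(x,h)\le2(n_i(x,h)-1)$ clusters. The atoms themselves depend on the labels of later rounds, so we use only deterministic balls.

*Light atoms.* For an atom with seed $a$, take $x=a$ and $h=5Cs(a)$. If the atom contributes in round $i$, then $i\in I_t(a)$ by (W), or else $i\ge i^*(a)$. In (7) we also have $s_i\ge Lh$. By Lemma 7(b), its expected contribution is $O(Ls(a)/t)$. By Lemma 10(a), these contributions sum to $O(L)$.

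*Dense atoms.* By Lemma 10(b), we can distribute the weight $\omega(a)$ over the points $x\in D_a$, with density $O(1/s(a))$ with respect to $\sigma^*$. Since $\sigma^*$ has mass $O(1)$, it suffices to show that each point $x$ receives an expected charge of $O(L)$ per unit of mass.

Let $i_1<\dots<i_m$ be the rounds in which $x$ lies in $D_a$ for some dense seed $a$. This list is deterministic. Each of these seeds is near a stranded node, so $i_m\le i^*(x)$. Let $q_\ell$ be the cluster formed at the seed of round $i_\ell$, if there is one. It lies in $B(x,h_\ell)$, where $h_\ell=133s_{i_\ell}$.

Suppose that $q_\ell$ is still an atom of a cluster processed in round $i_{\ell+1}$. The center of that cluster is within $s_{i_{\ell+1}}$ of $x$, and hence within $23s_{i_{\ell+1}}$ of a dense node. So it is idle or top. If it is idle, $q_\ell$ ceases to be an atom. If it is top, all later clusters containing $q_\ell$ are top.

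Consequently, $q_\ell$ is an atom of ordinary clusters only in rounds $i$ with $i_\ell<i<i_{\ell+1}$, where $i_{m+1}=\infty$. By (W) and Lemma 7(a), the expected charge from ordinary clusters is at most a constant times
$$\sum_\ell\frac1{s_{i_\ell}}\sum_{\substack{i\in I_t(x)\\ i_\ell<i<i_{\ell+1}}}s_i\Pr[n_i(x,h_\ell)>1]\ \le\ 133\sum_{i\in I_t(x)}\Lambda_i=O(L).$$

Finally, suppose that $q_\ell$ contributes to a top cluster in round $i$, and that $\ell<m$. The atom contains a top node, so $i^*(x)\le i$. If $i>i_{\ell+1}$, then the center considered above was top in round $i_{\ell+1}$. In either case $i^*(x)\le i_{\ell+1}$, which forces $\ell+1=m$.

So only $q_{m-1}$ and $q_m$ contribute to top clusters. By Lemma 7(b), each of them causes an expected charge of $O(Lh_\ell/s_{i_\ell})=O(L)$. This proves Claim 2 and the lemma. ∎

The algorithm runs in polynomial time. The LPs have compact flow formulations, and there are polynomially many scenarios, groups, backbones and rounds. In Lemma 5, only polynomially many distinct balls occur, so we can sample the order of their first appearances directly. Polynomial precision suffices, because the cost of any tree is at most exponentially larger than $OPT$.

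Combining Lemmas 2, 8(d) and 11, we obtain the main result.

**Theorem 1.** *There is a randomized polynomial time algorithm for the masked concave VPN problem that returns a tree in the metric closure of expected cost $O(\log(\mu+1))\cdot OPT$, where $\mu$ is the induced matching number of the bipartite mask. The algorithm does not need to know $\mu$.*

We have bounded $E[\sum_Ma_M\mathrm{cost}_M(T)]$ by $O(\log(\mu+1))\sum_Ma_MLP(M)$ for arbitrary $a_M\ge0$. The minimax theorem therefore gives one distribution that is good for every $M$.

**Corollary 1.** *For every network, mask and choice of bounds, there exists a distribution over trees in the metric closure whose expected cost is $O(\log(\mu+1))\cdot OPT$ simultaneously for all concave non-decreasing $f$ with $f(0)=0$.*

## 4 Lower Bounds and Hardness

Trees are known to lose a logarithmic factor on a single traffic matrix (see e.g. [18,9]). We include a short proof and then place the example inside an arbitrary mask.

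**Lemma 12.** *Let $G$ be a connected cubic graph with $n$ nodes, unit costs and girth $g$. Every tree $T$ in its metric closure satisfies $\sum_{uv\in E}d_T(u,v)\ge(g-1)n/2$.*

*Proof.* Fix a shortest path in $G$ for each edge of $T$. The incidence vectors of these paths span a subspace of $\mathbb F_2^E$ of dimension at most $n-1$.

Suppose that $uv\in E$ has $d_T(u,v)<g-1$. Then $uv$ and the image of the tree path form a closed walk of length less than $g$. Such a walk uses every edge an even number of times, so the unit vector of $uv$ lies in the subspace. This can hold for at most $n-1$ of the $3n/2$ edges. ∎

Let $H$ be any mask. If $\mu$ is bounded by a constant, there is nothing to show. Otherwise, by [22], there is a connected cubic graph $G$ with at most $\mu$ edges and girth $g=\Omega(\log\mu)$.

Take an induced matching of $H$ with $3n/2$ pairs, and place its pairs on the edges of $G$. Give these terminals a large bound $b$. Place the remaining $q$ terminals anywhere, with bound 1.

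Since the matching is induced, the $q$ remaining terminals cover all other pairs. Route the matching along the edges of $G$, and all other pairs along a spanning tree of $G$. With linear costs, this gives $OPT\le3bn/2+qn$. By Lemma 12, every tree costs at least $b(g-1)n/2$. Taking $b\ge q$ and using Theorem 1, we conclude:

**Theorem 2.** *For every bipartite mask $H$ with at least one pair, the worst-case ratio between the best tree in the metric closure and the optimum is $\Theta(\log(\mu+1))$. The worst case is over all networks, placements and bounds. The statement holds both for linear costs and for the class of all concave costs.*

A class of masks is *hereditary* if it is closed under isomorphism and induced subgraphs. If such a class omits some matching, then $\mu$ is bounded on it.

Otherwise the class contains all matchings, so the problem contains uniform buy-at-bulk. Andrews [13] proved that uniform buy-at-bulk has no $O(\log^{1/4-\varepsilon}n)$-approximation for any $\varepsilon>0$, unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{\mathrm{polylog}\,n})$. His gap reduction also excludes randomized algorithms, with $\mathbf{BPTIME}$ in place of $\mathbf{ZPTIME}$.

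**Theorem 3.** *For a hereditary class $\mathcal H$ of bipartite masks, statements 1 and 2 below are equivalent, and they imply statement 3. If $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(n^{\mathrm{polylog}\,n})$, then all three are equivalent.*

1. *The class $\mathcal H$ omits some matching.*
2. *For masks in $\mathcal H$, the best tree in the metric closure is always within a constant factor of the optimum.*
3. *The concave VPN problem with masks in $\mathcal H$ has a randomized polynomial time constant factor approximation.*

The hardness in Theorem 3 needs concave costs, since matchings are solved by shortest paths when costs are linear. The corresponding classification for linear costs remains open. Our upper bound also does not cover trees that must be subgraphs of a non-complete network $G$. Finally, the constants are large, so for the complete mask the bounds of [3,4] are better.
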